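\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tr}{^{\intercal}}

\begin{document}
\title{Exponential Slowing Down of Annealed Arimoto-Blahut Along Moving Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Arimoto-Blahut algorithm slows down where the support of a rate-distortion solution changes. A common remedy is annealing, in which each run starts from the output of the previous one. We show that this remedy can be exponentially expensive. Consider a finite source, a smooth distortion measure on a cube, and a regular interval of slopes, meaning one on which the optimal atoms are nondegenerate and keep moving to new configurations. Under squared error, every nonconstant finite source has such intervals. Starting from the uniform distribution on a grid of mesh $\eps$, the least number of iterations needed to cross the interval while staying within $\eps$ of the optimal Lagrangian is $\Theta(\eps^{-1}e^{L/\sqrt\eps})$, for an explicit length $L>0$. Independent restarts need only $O(\eps^{-3/2}\log\frac1\eps)$ iterations. We also give a four-letter source on which reverse annealing in $N$ steps takes $e^{\Omega(N)}$ iterations while restarts take polynomially many.
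\end{abstract}

\section{Introduction}

The rate-distortion (RD) function of a finite source $X\sim p(x)$ is traced by minimizing the Lagrangian $I(X;\hat X)+\beta\,\E[d(X,\hat X)]$ over test channels, for a range of multipliers $\beta>0$~\cite{berger}. The standard tool is the Arimoto-Blahut (AB) algorithm~\cite{arimoto,blahut}, which repeatedly multiplies the mass of each letter in a fixed representation alphabet by a growth factor.

Agmon, Benger, Ordentlich and Tishby~\cite{csd} showed that the local convergence time of AB diverges near a \emph{topological transition}, a value of $\beta$ at which the optimal support changes size. Their theorem concerns one value of $\beta$ and an initial point close to the solution. In their simulations a transition costs about an order of magnitude. They also observed that \emph{reverse annealing}, which lowers $\beta$ in steps and starts each run from the previous output, was faster than uniform initialization throughout. One may therefore hope to extend the local analysis to a guarantee for a whole sweep, at a cost comparable to that of separate runs.

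We show that there is no such guarantee, and we determine the actual cost of a sweep when the optimal representors drift with $\beta$. In that situation the letters of a fine alphabet keep entering and leaving the optimal support. A letter loses mass geometrically for as long as it is not needed, so the time it takes to recover is proportional to all the time spent before. The delays at successive changes of support then multiply.

Our results concern smooth distortion measures and \emph{regular} intervals of $\beta$ (Definition~\ref{def:regular}), which exist for every nonconstant finite source under squared error. Crossing such an interval while staying $\eps$-optimal takes $e^{\Omega(1/\sqrt\eps)}$ iterations, for any finite alphabet, initial distribution and schedule within the interval (Theorem~\ref{thm:log}). The gap to restarts is exponential even with a unique, continuous solution and the convergence criterion of~\cite{csd} (Proposition~\ref{prop:four}).

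For a uniform start on a grid of mesh $\eps$ we obtain sharper results. The best schedule takes $\Theta(\eps^{-1}e^{L/\sqrt\eps})$ iterations, with $L$ explicit (Theorem~\ref{thm:exact}). Annealing in $N$ equal steps takes $(2/(N\sqrt\eps))^{\Theta(N)}$ iterations, for large $N$ and $\eps\le N^{-2}$ (Theorem~\ref{thm:stages}). Finally, for one source in the plane, even schedules that may be inaccurate between their outputs need $e^{\Omega(\eps^{-1/4})}$ iterations (Theorem~\ref{thm:any}).

\section{Related Work}

At a fixed $\beta$, the error in the Lagrangian after $k$ iterations is $O(1/k)$~\cite{boukris}. Nakagawa et al.~\cite{nakagawa} analyzed sublinear convergence in degenerate capacity problems, and Wang~\cite{wang} recently developed the spectral theory of AB around an interior fixed point. Chizat~\cite{chizat} proved an $O(\log k/k)$ rate, with accompanying lower bounds, for multiplicative updates over a continuum of letters. These results concern a single problem, and the iteration counts they give are polynomial in $1/\eps$.

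Rose~\cite{rose} showed that optimal representations under squared error are typically discrete, and computed them by annealing with movable representors. Besides~\cite{csd}, the work closest to ours is that of Agmon~\cite{agmon}, who uses AB with reverse annealing as a baseline and discusses how it can follow a suboptimal branch. We are not aware of an earlier superpolynomial lower bound on the cost of annealing AB.

The qualitative mechanism is familiar elsewhere. It appears as delayed loss of stability in slowly varying systems~\cite{neishtadt}, and as the slow recovery of discarded experts that motivates weight sharing~\cite{herbster}. Our equation~\eqref{eq:peaks} for the motion of the peaks is a discrete analogue of the canonical equation of adaptive dynamics, in the form given by Lorz, Mirrahimi and Perthame~\cite{lmp}. The constant $L$ resembles a thermodynamic length~\cite{salamon}. Logarithmic cooling is classical in simulated annealing~\cite{hajek}, where it is forced by energy barriers. Here the objective is convex.

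\section{Moving Supports in Rate-Distortion Theory}

Let $p(x)>0$ on a finite set $\mathcal X$. Representors lie in a closed cube $\cY\subset\mathbb R^n$, and each $d(x,\cdot)$ is smooth on a neighborhood of $\cY$. For a distribution $q$ on $\cY$, put
\begin{equation}
Z_{\beta,q}(x)=\int e^{-\beta d(x,y)}q(dy),\qquad
F_\beta(q)=-\E\log Z_{\beta,q}(X),\qquad
g_{\beta,q}(y)=\E\,\frac{e^{-\beta d(X,y)}}{Z_{\beta,q}(X)} .
\end{equation}
We use the following standard facts~\cite{berger,blahut,csiszar}, which also hold with a finite alphabet in place of $\cY$. The minimum of $F_\beta$ equals that of the Lagrangian. Minimizers exist and share the same $Z$. A distribution $q$ is a minimizer if and only if $g_{\beta,q}\le1$ everywhere, and then $g_{\beta,q}=1$ on $\supp q$. The AB step $q\mapsto g_{\beta,q}\,q$ does not increase $F_\beta$.

Write $p_\beta$ for a minimizer over $\cY$, and $Z_\beta,g_\beta$ for the corresponding functions. We measure accuracy by the \emph{excess}
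\begin{equation}
\cE_\beta(q)=F_\beta(q)-F_\beta(p_\beta).
\end{equation}

\begin{definition}\label{def:regular}
A value $\beta>0$ is \emph{nondegenerate} if there is a minimizer $p_\beta=\sum_{i=1}^r w_i\delta_{y_i}$, with all $w_i>0$, such that
(i) the $y_i$ are interior to $\cY$ and are the only points at which $g_\beta=1$;
(ii) each $H_i=-\nabla^2g_\beta(y_i)$ is positive definite; and
(iii) the vectors $e^{-\beta d(\cdot,y_i)}\in\mathbb R^{\mathcal X}$ are linearly independent.
A compact interval $I$ of positive length is \emph{regular} if all its points are nondegenerate, the velocity $\dot y=\frac{d}{d\beta}(y_1,\dots,y_r)$ never vanishes on $I$, and distinct points of $I$ have distinct supports.
\end{definition}

Conditions (i)--(iii) parallel the usual nondegeneracy conditions of sparse deconvolution~\cite{duval}. They imply that $p_\beta$ is unique and that $(w,y)$ is smooth in $\beta$, so $\dot y$ is well defined. This and the next statement are proved in Appendix~\ref{app:regular}.

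\begin{proposition}\label{prop:all}
Let $\mathcal X$ consist of at least two points in the interior of $\cY$, and let $d(x,y)=|x-y|^2$. There is a $\beta_*$ such that every compact interval of positive length in $(\beta_*,\infty)$ is regular.
\end{proposition}

From now on $I$ is a regular interval with endpoints $a$ and $b$, in either order. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $p,d,\cY$ and $I$. They may change from line to line.

The cost of annealing will be expressed through two matrices. Let $Q$ be the Hessian, at the solution, of
\begin{equation}\label{eq:f}
f(w,y)=-\E\log\sum_i w_ie^{-\beta d(X,y_i)}+\sum_iw_i-1 ,
\end{equation}
and set
\begin{equation}
M=\diag(w_1H_1,\dots,w_rH_r),\qquad S=Q_{yy}-Q_{yw}Q_{ww}^{-1}Q_{wy}.
\end{equation}
Thus $S$ is the Hessian in the positions once the masses have been optimized. We have $Q\succ0$ and $S\succeq M$, with $S=M$ when $r=|\mathcal X|$ (Appendix~\ref{app:regular}). Define
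\begin{equation}\label{eq:L}
\ell(\beta)=\sqrt{\tfrac12(M\dot y)\tr S^{-1}(M\dot y)},\qquad L=\int_I\ell(\beta)\,d\beta>0 .
\end{equation}

For example, let $X$ be uniform on $\{\pm1\}$, with squared error and $\cY=[-2,2]$. For $\beta>\frac12$ let $m>0$ solve $m=\tanh2\beta m$. The uniform distribution on $\{\pm m\}$ has
\[
g(y)=e^{-\beta(y^2-m^2)}\frac{\cosh2\beta y}{\cosh2\beta m}.
\]
This function attains its maximum $1$ exactly at $\pm m$, with $H_i=2\beta-4\beta^2(1-m^2)>0$. Since $\dot m>0$, every compact interval in $(\frac12,\infty)$ is regular, and
\begin{equation}\label{eq:binary}
L=\int\sqrt{\beta-2\beta^2(1-m^2)}\;dm,\qquad \beta=\frac{\operatorname{artanh}m}{2m}.
\end{equation}

\section{Slowing Down of Annealed Arimoto-Blahut}

A \emph{run} of length $T$ consists of a distribution $q_0$ on a finite alphabet in $\cY$, a schedule $\beta_0,\dots,\beta_T$, and the iterates
\begin{equation}\label{eq:run}
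q_{k+1}=g_{\beta_k,q_k}\,q_k .
\end{equation}
The schedule need not be monotone, and may be chosen with full knowledge of the problem. Put
\[
\cE_k=\cE_{\beta_k}(q_k),\qquad \bar\cE_k=\cE_k+\frac1k\sum_{t<k}\cE_t .
\]
Our first observation is that an accurate run must have spent most of its entire history near the current value of $\beta$. The statements of this section are proved in Appendix~\ref{app:log}.

\begin{lemma}\label{lem:memory}
Every run with schedule in $I$ satisfies $\frac1k\sum_{t<k}(\beta_t-\beta_k)^2\le C\bar\cE_k$ for all $k\ge1$.
\end{lemma}

At accuracy $\eps$, doubling the running time therefore advances $\beta$ by only $O(\sqrt\eps)$.

\begin{theorem}\label{thm:log}
Let $I$ be regular. For any finite alphabet and any initial distribution, a run with schedule in $I$ and with $\cE_k\le\eps$ for $0\le k\le T$ satisfies
\begin{equation}
|\beta_T-\beta_0|\le C\sqrt\eps\,\log(T+1).
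\end{equation}
\end{theorem}

\emph{Annealing in $N$ steps} visits $\beta^{(j)}=a+j(b-a)/N$ for $j=0,\dots,N$. At each value it performs at least one iteration, continues until a stopping rule is met, and passes the result on. Reverse annealing is the case $a>b$.

\begin{corollary}\label{cor:steps}
If $N\ge2$ and the stopping rule guarantees excess at most $\eps$, then annealing across a regular interval in $N$ steps takes at least $\exp(c\min\{N,\eps^{-1/2}\})$ iterations.
\end{corollary}

This yields an example in the setting of~\cite{csd}, with convergence measured by the distance to the solution.

\begin{proposition}\label{prop:four}
Let $X$ be uniform on $\{\pm1\pm\tau\}$, for a sufficiently small fixed $\tau>0$, with squared error. For every large $N$ there is an alphabet of $2N+2$ real letters on which the RD solution is unique and continuous for $\beta\in[1,2]$, with the following property. If each stage stops once its $L^1$ distance to the solution is below $N^{-2}$, then reverse annealing from $2$ to $1$ in $N$ steps takes at least $e^{cN}$ iterations. Restarting from the uniform distribution at the same $N+1$ values takes $O(N^5\log N)$ iterations in total.
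\end{proposition}

\section{The Exact Cost of Annealing}

In this section the alphabet is the grid $G_\eps=\eps\mathbb Z^n\cap\cY$, the initial distribution is uniform, and $\eps$ is sufficiently small. At a fixed $\beta\in I$, the classical argument recalled in Appendix~\ref{app:log} gives
\begin{equation}\label{eq:cold}
\cE_\beta(q_k)\le C\Big(\eps^2+\frac{\log(1/\eps)}k\Big).
\end{equation}
Restart at $O(\eps^{-1/2})$ equally spaced values, each time to accuracy $c\eps$. By Lemma~\ref{lem:excess}(c) below, this provides a distribution of excess at most $\eps$ for every $\beta\in I$, in $O(\eps^{-3/2}\log\frac1\eps)$ iterations altogether.

Call a run with schedule in $I$ an \emph{$\eps$-accurate sweep} if $\beta_T=b$ and, for some $k_0$, we have $\beta_k=a$ for $k\le k_0$ and $\cE_k\le\eps$ for $k_0\le k\le T$. Let $T_\eps$ be the least length of such a sweep.

\begin{theorem}\label{thm:exact}
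Let $I$ be regular, with $L$ as in~\eqref{eq:L}. For a uniform start on $G_\eps$ and all sufficiently small $\eps$,
\begin{equation}
\frac c\eps\,e^{L/\sqrt\eps}\le T_\eps\le\frac C\eps\,e^{L/\sqrt\eps}.
\end{equation}
The upper bound is attained by an explicit monotone schedule.
\end{theorem}

For the binary source, numerical integration of~\eqref{eq:binary} over $0.5\le m\le0.9$ gives $L\approx0.2$. At $\eps=10^{-6}$ the factor $e^{L/\sqrt\eps}$ already exceeds $10^{80}$.

The proof, in Appendix~\ref{app:exact}, makes the following picture precise. The iterate has $r$ narrow peaks. Their masses relax geometrically, at a rate set by the matrix $A$ of~\cite{csd} for the $r$ atoms. Their positions $\bar y$ move on a logarithmic clock, according to
\[
M\frac{d\bar y}{d\log k}\approx-S\big(\bar y-y(\beta)\big).
\]
If $\beta$ advances at speed $z$ on this clock, the peaks lag by $zS^{-1}M\dot y$, which costs an excess of $z^2\ell^2$. The largest admissible speed is thus $\sqrt\eps/\ell$.

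The same description gives the cost of annealing in $N$ steps at high accuracy (Appendix~\ref{app:stages}).

\begin{theorem}\label{thm:stages}
Let $I$ be regular, $N$ sufficiently large, and $\eps\le N^{-2}$. Anneal in $N$ steps from the uniform distribution on $G_\eps$, stopping each stage as soon as its excess is at most $\eps$. The total number $T$ of iterations satisfies
\begin{equation}
\Big(\frac2{N\sqrt\eps}\Big)^{cN}\le T\le\Big(\frac2{N\sqrt\eps}\Big)^{CN}.
\end{equation}
\end{theorem}

By~\eqref{eq:cold}, restarts solve the same $N+1$ problems in $O(N\eps^{-1}\log\frac1\eps)$ iterations.

One might try to escape these bounds by overshooting, that is, by iterating at a distant $\beta$ to drag the peaks through the desired positions. On the following source no such strategy is efficient (Appendix~\ref{app:any}).

\begin{theorem}\label{thm:any}
Let $X$ be uniform on $\{\pm1\}\times\{\pm2\}$, with squared error, $\cY=[-3,3]^2$ and $I=[1,2]$. Start from the uniform distribution on $G_\eps$, with $\eps$ sufficiently small, and use any schedule in $(0,\infty)$. If for every $\beta\in I$ some $k\le T$ has $\cE_\beta(q_k)\le\eps$, then $T\ge\exp(c\eps^{-1/4})$.
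\end{theorem}

\section{Discussion}

The local convergence rates of~\cite{csd} do not add up to a bound for a sweep. A warm start can be nearly optimal in value while giving exponentially small mass to the letters needed next. On a regular interval this forces logarithmic cooling, and the least cost has the same order in both directions.

The bounds apply to plain AB steps on an alphabet that stays fixed during the run and is rich enough for the required accuracy. They do not cover methods that restore mass to discarded letters, as in~\cite{herbster}. Nor do they cover methods that move the representors, such as those of~\cite{rose,yang} and the information bottleneck algorithm~\cite{ib}. They show that, when supports move, some such departure from plain warm starts is necessary for efficient tracking. We have not determined the exact cost of sweeping through a value of $\beta$ at which an atom of $p_\beta$ splits or vanishes.

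\begin{thebibliography}{99}
\bibitem{berger} T. Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{arimoto} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{blahut} R. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{csd} S. Agmon, E. Benger, O. Ordentlich, and N. Tishby, ``Critical slowing down near topological transitions in rate-distortion problems,'' arXiv:2103.02646, 2021.
\bibitem{boukris} P. Boukris, ``An upper bound on the speed of convergence of the Blahut algorithm for computing rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{nakagawa} K. Nakagawa, Y. Takei, S. Hara, and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second order recurrence formula,'' arXiv:2009.08780, 2020.
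\bibitem{wang} Q. Wang, ``Relaxation kernel, spectral dissipation, and global convergence of Blahut--Arimoto dynamics,'' arXiv:2604.25106, 2026.
\bibitem{chizat} L. Chizat, ``Convergence rates of gradient methods for convex optimization in the space of measures,'' arXiv:2105.08368, 2021.
\bibitem{rose} K. Rose, ``A mapping approach to rate-distortion computation and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
\bibitem{agmon} S. Agmon, ``Root tracking for rate-distortion: Approximating a solution curve with higher implicit multivariate derivatives,'' arXiv:2206.11369, 2022.
\bibitem{neishtadt} A. I. Neishtadt, ``Persistence of stability loss for dynamical bifurcations, I,'' \emph{Differential Equations}, vol.~23, 1987.
\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.
\bibitem{lmp} A. Lorz, S. Mirrahimi, and B. Perthame, ``Dirac mass dynamics in multidimensional nonlocal parabolic equations,'' \emph{Comm. Partial Differential Equations}, vol.~36, 2011.
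\bibitem{salamon} P. Salamon and R. S. Berry, ``Thermodynamic length and dissipated availability,'' \emph{Phys. Rev. Lett.}, vol.~51, 1983.
\bibitem{hajek} B. Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol.~13, 1988.
\bibitem{csiszar} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, 1974.
\bibitem{duval} V. Duval and G. Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{yang} Y. Yang, S. Eckstein, M. Nutz, and S. Mandt, ``Estimating the rate-distortion function by Wasserstein gradient descent,'' arXiv:2310.18908, 2023.
\bibitem{ib} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
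\end{thebibliography}

\appendices

\section{Derivation of $Q$ and Proof of Proposition~\ref{prop:all}}\label{app:regular}

Let $\beta$ be nondegenerate. Every minimizer has the same $Z$ and $g$, so (i) and (iii) give uniqueness. For $q=\sum_iw_i\delta_{y_i}$, not necessarily normalized, the derivatives of~\eqref{eq:f} are
\begin{equation}\label{eq:grad}
\partial_{w_i}f=1-g_{\beta,q}(y_i),\qquad\nabla_{y_i}f=-w_i\nabla g_{\beta,q}(y_i).
\end{equation}
They vanish at $p_\beta$. Differentiating twice in a direction $(\omega,\eta)$, and using $\nabla g_\beta(y_i)=0$, gives
\[
(\omega,\eta)\tr Q(\omega,\eta)=\E\Big[\frac{Z'(X)^2}{Z_\beta(X)^2}\Big]+\eta\tr M\eta,\qquad
Z'(x)=\sum_i(\omega_i+w_i\,\eta_i\cdot\nabla_{y_i})\,e^{-\beta d(x,y_i)} .
\]
By (ii) and (iii), $Q\succ0$. Minimizing over $\omega$ gives $S\succeq M$. If $r=|\mathcal X|$, then $\omega$ can be chosen to make $Z'=0$, and $S=M$.

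The implicit function theorem continues the critical point of $f$ smoothly in $\beta$, and in any other parameter on which $d$ depends smoothly. At the continued point, $g=1$ and $\nabla g=0$ at the atoms, and $\sum_iw_i=\sum_iw_ig(y_i)=1$. Since $g$ is $C^2$-close to $g_\beta$, it is below $1$ elsewhere. The continued point is therefore again a nondegenerate minimizer.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:all}]
Let $\mathcal X=\{x_1,\dots,x_r\}$ and take any minimizer. Then $g_\beta(y)=\sum_j\mu_je^{-\beta|y-x_j|^2}$, where $\mu_j=p(x_j)/Z_\beta(x_j)$. From $Z_\beta\le1$ and $g_\beta(x_j)\le1$ we get $p(x_j)\le\mu_j\le1$.

Let $\beta$ be large, and let $B_j$ be the ball of radius $1/(2\sqrt\beta)$ around $x_j$. Outside these balls $g_\beta\le e^{-1/4}+o(1)<1$. On $B_j$, the Hessian of the $j$-th term has eigenvalues at most $-p(x_j)e^{-1/4}\beta$, and the Hessians of the other terms are exponentially small. So $g_\beta$ is strongly concave on $B_j$ and equals $1$ there at most once. Each $B_j$ does contain an atom $y_j$, since $Z_\beta(x_j)\ge p(x_j)$ while the other balls contribute $o(1)$. The matrix $(e^{-\beta|x_i-y_j|^2})$ is strictly diagonally dominant. Hence all large $\beta$ are nondegenerate.

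The functions $y_j(\beta)$ are analytic and tend to $x_j$. The equation $\nabla g_\beta(y_j)=0$ writes $y_j$ as a convex combination of all the source points, with positive coefficients. If $x_j$ is an extreme point of their convex hull, then $y_j\ne x_j$. Some coordinate of $y_j$ is thus nonconstant, and its derivative has isolated zeros.

This set of zeros is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, because $(w,y)$ is characterized by $w>0$, $\nabla f=0$, $g\le1$ on $\cY$, and $y_i\in B_i$ for all $i$. By Wilkie's theorem~\cite{wilkie}, every definable subset of $\mathbb R$ is a finite union of points and intervals. So there are finitely many zeros. Beyond the last one the coordinate is strictly monotone, with nonzero derivative, which gives regularity.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:log} and Its Consequences}\label{app:log}

Put $s_\beta(q)=\int(1-g_\beta)\,dq$, $u=Z_{\beta,q}/Z_\beta$ and $\psi(u)=u-1-\log u$. Since $\E u=1-s_\beta(q)$,
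\begin{equation}\label{eq:split}
\cE_\beta(q)=s_\beta(q)+\E\,\psi(u(X)).
\end{equation}
For $\beta\in I$ the ratio $u$ stays in a compact subset of $(0,\infty)$, so $\psi(u)\asymp(u-1)^2$. Here $\asymp$ denotes equality up to constant factors. Nondegeneracy and compactness give $1-g_\beta(y)\asymp\dist(y,\supp p_\beta)^2$. Hence
\begin{equation}\label{eq:equiv}
\cE_\beta(q)\asymp\int\dist(y,\supp p_\beta)^2\,q(dy)+|Z_{\beta,q}-Z_\beta|^2 .
\end{equation}
Let $W_1,W_2$ denote the Wasserstein distances.

\begin{lemma}\label{lem:excess}
For $\beta,\beta'\in I$ and distributions $q,q'$ on $\cY$:
\begin{itemize}
\item[(a)] The $q$-mass of the Voronoi cell of $y_i(\beta)$ is $w_i+O(\sqrt{\cE_\beta(q)})$, and $W_1(q,p_\beta)\le C\sqrt{\cE_\beta(q)}$.
\item[(b)] $|\sqrt{\cE_\beta(q)}-\sqrt{\cE_\beta(q')}|\le CW_2(q,q')$.
\item[(c)] $\sqrt{\cE_{\beta'}(q)}\le C\big(\sqrt{\cE_\beta(q)}+|\beta-\beta'|\big)$.
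\item[(d)] $|\beta-\beta'|\le C\big(\sqrt{\cE_\beta(q)}+\sqrt{s_{\beta'}(q)}\big)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Move all the mass of $q$ to the nearest atom. By~\eqref{eq:equiv} this costs $O(\sqrt{\cE_\beta(q)})$ in $W_1$, and the resulting partition function is within $O(\sqrt{\cE_\beta(q)})$ of $Z_\beta$. Condition (iii), which holds uniformly on $I$, then bounds the error in the masses.

(b) The function $\sqrt{1-g_\beta}$ is Lipschitz, because $|\nabla g_\beta(y)|\le C\dist(y,\supp p_\beta)$. So is $\sqrt\psi$ on the range of $u$, and $u$ is $W_1$-Lipschitz in $q$. Apply the triangle inequality in $L^2$ to~\eqref{eq:split}, under an optimal coupling of $q$ and $q'$.

(c) This follows from~\eqref{eq:equiv}, as the atoms and both partition functions are Lipschitz in $\beta$.

(d) We have $\int\dist(y,\supp p_{\beta'})\,p_\beta(dy)\ge c|\beta-\beta'|$. For nearby values this holds because $\dot y\ne0$. For the others it holds by compactness, since the supports are distinct sets of $r$ points. Replacing $p_\beta$ by $q$ changes the integral by at most $W_1(q,p_\beta)$, and the new integral is at most $C\sqrt{s_{\beta'}(q)}$.
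\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:memory}]
By~\eqref{eq:run} and $\log z\le z-1$,
\begin{equation}\label{eq:kl}
0\le D_{KL}(q_k\|q_0)=\sum_{t<k}\int\log g_{\beta_t,q_t}\,dq_k\le\sum_{t<k}\Big(\int g_{\beta_t,q_t}\,dq_k-1\Big).
\end{equation}
Fix $t$, and let $u=Z_{\beta_t,q_t}/Z_{\beta_t}$ and $v=Z_{\beta_t,q_k}/Z_{\beta_t}$. The $t$-th term on the right equals
\[
\E\,\frac{v-u}u=s_{\beta_t}(q_t)-s_{\beta_t}(q_k)+\E\,\frac{(v-u)(1-u)}u .
\]
Here $s_{\beta_t}(q_t)\le\cE_t$ and $|1-u|\le C\sqrt{\cE_t}$. Lemma~\ref{lem:excess}(c) gives $|1-v|\le C(\sqrt{\cE_k}+|\beta_t-\beta_k|)$, and (d) gives $s_{\beta_t}(q_k)\ge c(\beta_t-\beta_k)^2-C\cE_k$. Absorbing the cross term $C\sqrt{\cE_t}\,|\beta_t-\beta_k|$ by Young's inequality, we bound the $t$-th term by
\[
-c(\beta_t-\beta_k)^2+C(\cE_t+\cE_k).
\]
Substitution in~\eqref{eq:kl} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:log}]
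Let $1\le k\le k'\le2k$. Average the inequality $(\beta_k-\beta_{k'})^2\le2(\beta_t-\beta_k)^2+2(\beta_t-\beta_{k'})^2$ over $t<k$, and apply Lemma~\ref{lem:memory} at $k$ and at $k'$. For any run with schedule in $I$ this gives
\begin{equation}\label{eq:double}
(\beta_k-\beta_{k'})^2\le C(\bar\cE_k+\bar\cE_{k'}).
\end{equation}
Under the hypothesis, $\bar\cE_k\le2\eps$ throughout. The lemma at $k=1$ gives $|\beta_1-\beta_0|\le C\sqrt\eps$, and $[1,T]$ is covered by $\lceil\log_2T\rceil$ doublings.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:steps}]
By Lemma~\ref{lem:excess}(c), each stage $j\ge1$ begins with excess at most $C(\eps+N^{-2})$, and the excess does not increase within a stage. Apply Theorem~\ref{thm:log} to the part of the run from $\beta^{(1)}$ to $b$.
\end{IEEEproof}

For the upper bounds we recall the classical estimate of~\cite{arimoto,boukris}, in the following form. If $q_k$ results from $k$ steps at a fixed $\beta$, then for any distribution $\nu$ on the alphabet
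\begin{equation}\label{eq:classical}
F_\beta(q_k)\le F_\beta(\nu)+\frac1k\max_{y\in\supp\nu}\log\frac1{q_0(y)} .
\end{equation}
Indeed, consider the joint law $p(x)\nu(y)e^{-\beta d(x,y)}/Z_{\beta,\nu}(x)$, whose $y$-marginal is $\nu'=g_{\beta,\nu}\nu$. Under it, $g_{\beta,q}(y)/g_{\beta,\nu}(y)$ is the conditional mean of $Z_{\beta,\nu}(X)/Z_{\beta,q}(X)$ given $y$. Jensen's inequality yields
\[
\int\log g_{\beta,q}\,d\nu'\ge D_{KL}(\nu'\|\nu)+F_\beta(q)-F_\beta(\nu).
\]
Summing over $q=q_0,\dots,q_{k-1}$ and using the monotonicity of $F_\beta$ gives~\eqref{eq:classical}. Rounding the atoms of $p_\beta$ to $G_\eps$ produces a $\nu$ with excess $O(\eps^2)$, by Lemma~\ref{lem:excess}(b). This proves~\eqref{eq:cold}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:four}]
Take $\cY=[-2,2]$ and $I=[1,2]$. At $\tau=0$ the problem is the binary example with each source letter duplicated. By Appendix~\ref{app:regular} and compactness, $I$ remains regular for small $\tau>0$, with two atoms that both have nonzero velocity. Let the alphabet be $\bigcup_j\supp p_{\beta^{(j)}}$.

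For $\beta\in I$, any minimizer $q$ on this alphabet has excess $O(N^{-2})$ by Lemma~\ref{lem:excess}(c). The function $g_{\beta,q}$, which is common to all these minimizers, is therefore $O(1/N)$-close to $g_\beta$ in $C^2$. It is strictly concave near each atom and below $1$ elsewhere, so it equals $1$ at no more than four points. The corresponding vectors $e^{-\beta(\cdot-y)^2}\in\mathbb R^4$ are independent, because a nontrivial sum of four real exponentials has at most three zeros. So the minimizer is unique, and by compactness it is continuous in $\beta$. At $\beta^{(j)}$ it equals $p_{\beta^{(j)}}$.

Since $F_\beta$ is Lipschitz in $L^1$, the stopping rule guarantees excess $O(N^{-2})$, and Corollary~\ref{cor:steps} gives the lower bound. For the upper bound let $\beta=\beta^{(j)}$. All letters outside $\supp p_\beta$ are at distance at least $c/N$ from it. By~\eqref{eq:equiv} and Lemma~\ref{lem:excess}(a),
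\[
\|q-p_\beta\|_1\le C\Big(N^2\cE_\beta(q)+\sqrt{\cE_\beta(q)}\Big).
\]
By~\eqref{eq:classical}, each restart stops after $O(N^4\log N)$ iterations.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

All runs here start from the uniform distribution on $G_\eps$ and have their schedule in $I$. Thus
\[
q_k(y)=\frac{e^{V_k(y)}}{|G_\eps|},\qquad V_k=\sum_{t<k}\log g_{\beta_t,q_t}.
\]
The function $V_k$ is smooth on all of $\cY$, with Hessian $O(k)$. Put
\[
\theta_k=\eps+k^{-1/2},\qquad\sigma_k=\bar\cE_k+\theta_k^2,\qquad D=\diag(w),\qquad\|\delta\|^2=\tfrac12\delta\tr Q\delta .
\]
Quantities that depend on $\beta$ are evaluated at $\beta_k$ unless stated otherwise. Superscripts $w$ and $y$ denote the mass and position blocks of a vector.

\subsection{Motion of the peaks}

\begin{lemma}\label{lem:dyn}
There is a constant $\sigma_*>0$ with the following properties. If $\sigma_k\le\sigma_*$, then $V_k$ has a unique critical point $\bar y_{k,i}$ in a ball of constant radius around each $y_i(\beta_k)$. Let $\bar w_{k,i}$ be the $q_k$-mass of the Voronoi cell of $y_i(\beta_k)$, and let $\delta_k=(\bar w_k-w,\ \bar y_k-y)$. Then
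\begin{gather}
|\delta_k|\le C(\sqrt{\cE_k}+\theta_k),\qquad\sqrt{\cE_k}=\|\delta_k\|+O(\theta_k+|\delta_k|^2),\label{eq:energy}\\
\log\frac1{q_k(z)}\le C\Big(k|z-\bar y_{k,i}|^2+\log\frac1\eps\Big)\qquad(z\in G_\eps,\ 1\le i\le r).\label{eq:tail}
\end{gather}
Put $\xi_k=\theta_k+\sqrt{\sigma_k}\,|\delta_k|$ and $R_k=|D^{1/2}(Q\delta_k)^w|$. If also $\sigma_{k+1}\le\sigma_*$, then, for a constant $\gamma\in(0,1)$,
\begin{align}
\bar w_{k+1}-\bar w_k&=-D(Q\delta_k)^w+O(\xi_k),\label{eq:masses}\\
kM(\bar y_{k+1}-\bar y_k)&=-(Q\delta_k)^y+O(\xi_k),\label{eq:peaks}\\
R_{k+1}&\le\gamma R_k+C(\xi_k+|\beta_{k+1}-\beta_k|).\label{eq:R}
\end{align}
\end{lemma}

\begin{IEEEproof}
Choose $\rho>0$ so that, for all $\beta\in I$, the balls of radius $2\rho$ around the atoms are disjoint and lie in $\cY$, and $\log g_\beta$ is uniformly strongly concave on them. Outside the balls of radius $\rho$ we have $\log g_\beta\le-c$.

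By~\eqref{eq:equiv}, $\log g_{\beta_t,q_t}=\log g_{\beta_k}+O(\sqrt{\cE_t}+|\beta_t-\beta_k|)$ in $C^2(\cY)$. Averaging, with Cauchy--Schwarz and Lemma~\ref{lem:memory}, gives
\begin{equation}\label{eq:V}
V_k/k=\log g_{\beta_k}+O(\sqrt{\sigma_k})\quad\text{in }C^2(\cY).
\end{equation}
The same holds for $V_{k+1}/k$, since $1/k\le\sigma_k$. For small $\sigma_*$, each of these two functions is strongly concave on every $2\rho$-ball, and has its unique critical point there within $O(\sqrt{\sigma_k})$ of the center. Moreover, $q_k$ and $q_{k+1}$ have mass at most $e^{-ck}$ outside the $\rho$-balls. With Lemma~\ref{lem:excess}(a) we get $|\delta_k|\le C\sqrt{\sigma_k}$.

Each $\rho$-ball has $q_k$-mass at least $c$, so $V_k(\bar y_{k,i})\ge-C$. Taylor's theorem at $\bar y_{k,i}$ now gives~\eqref{eq:tail}.

Next we show that $\bar q=\sum_i\bar w_{k,i}\delta_{\bar y_{k,i}}$ satisfies
\begin{equation}\label{eq:W2}
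W_2(q_k,\bar q)\le C\theta_k .
\end{equation}
On the $i$-th ball, $V_k(\bar y_{k,i})-V_k(z)\asymp k|z-\bar y_{k,i}|^2$. The cube of half-side $\theta_k\ge\eps$ around $\bar y_{k,i}$ contains at least $(\theta_k/\eps)^n$ grid points. For $j\ge1$, the shell $j\theta_k\le|z-\bar y_{k,i}|<(j+1)\theta_k$ contains at most $C(j\theta_k/\eps)^n$. Comparing the two, the part of the shell inside the ball has mass at most $Cj^n\exp(-(cj^2-C)k\theta_k^2)$. Since $k\theta_k^2\ge1$, these masses have Gaussian decay for $j$ beyond a constant. Also $e^{-ck}\le C\theta_k^2$, and~\eqref{eq:W2} follows.

Taylor expansion of $f$ gives $\cE_{\beta_k}(\bar q)=\|\delta_k\|^2+O(|\delta_k|^3)$. Together with~\eqref{eq:W2} and Lemma~\ref{lem:excess}(b), this proves the second part of~\eqref{eq:energy}. The first part follows because $|\delta_k|$ is small.

Suppose now that $\sigma_{k+1}\le\sigma_*$. Lemma~\ref{lem:excess}(d), applied to $q_{k+1}$, gives $|\beta_{k+1}-\beta_k|\le C\sqrt{\sigma_*}$. So the $\rho$-balls at $\beta_k$ lie in the corresponding Voronoi cells at $\beta_{k+1}$, and $\bar y_{k+1,i}$ is the critical point of $V_{k+1}$ found above. By~\eqref{eq:W2}, $g_{\beta_k,q_k}=g_{\beta_k,\bar q}+O(\theta_k)$ in $C^1$. Hence
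\[
\bar w_{k+1,i}=\bar w_{k,i}\,g_{\beta_k,\bar q}(\bar y_{k,i})+O(\theta_k).
\]
Since $\nabla f(\bar w_k,\bar y_k)=Q\delta_k+O(|\delta_k|^2)$, equation~\eqref{eq:grad} gives~\eqref{eq:masses}. Likewise, as $\nabla V_k(\bar y_{k,i})=0$,
\[
w_i\nabla V_{k+1}(\bar y_{k,i})=w_i\nabla\log g_{\beta_k,q_k}(\bar y_{k,i})=-(Q\delta_k)^y_i+O(\xi_k).
\]
On the segment from $\bar y_{k,i}$ to $\bar y_{k+1,i}$, the Hessian of $V_{k+1}$ is $-k(H_i+O(\sqrt{\sigma_k}))$ by~\eqref{eq:V}. Its gradient vanishes at the second endpoint. This proves~\eqref{eq:peaks}.

In particular $\bar y_{k+1}-\bar y_k=O(1/k)$, so~\eqref{eq:masses} implies
\[
(Q\delta_{k+1})^w=(\mathrm{Id}-A)(Q\delta_k)^w+O(\xi_k+|\beta_{k+1}-\beta_k|),\qquad A=Q_{ww}D .
\]
This is the matrix $A$ of~\cite{csd} for the $r$ atoms. Its entries are positive, and its row sums are $g_\beta(y_i)=1$. It is similar to $D^{1/2}Q_{ww}D^{1/2}\succ0$, so this symmetric matrix has its eigenvalues in $[c,1]$. Multiplying by $D^{1/2}$ gives~\eqref{eq:R}.
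\end{IEEEproof}

We need two further observations. First, suppose that $k\ge\eps^{-1/2}$ and that $\cE_t\le C(\lambda+t^{-1}\log\frac1\eps)$ for $1\le t\le k$. Summing over $t$ and using $\log\frac1\eps\le2\log k$ gives
\begin{equation}\label{eq:sigma}
\sigma_k\le C(\lambda+\theta_k).
\end{equation}
By~\eqref{eq:cold}, this applies with $\lambda=\eps$ to a run that first stays at $a$ and afterwards has excess $O(\eps)$. In that case $\xi_k$ and $|\delta_k|^2$ are both $O(\theta_k)$.

Second, for $\beta\in I$,
\begin{equation}\label{eq:burn}
\cE_\beta(q_k)\le\eps\quad\Longrightarrow\quad k\ge c/\eps .
\end{equation}
To see this, choose $C_0$ by~\eqref{eq:equiv} so that the set $U$ of grid points within $C_0\sqrt\eps$ of $\supp p_\beta$ has mass at least $\frac34$. Take $h\in\eps\mathbb Z^n$ with $3C_0\sqrt\eps\le|h|\le4C_0\sqrt\eps$. For small $\eps$, the sets $U\pm h$ lie in $G_\eps\setminus U$. The Hessian bound on $V_k$ and convexity of the exponential give $q_k(z+h)+q_k(z-h)\ge2e^{-Ck\eps}q_k(z)$. Summing over $U$ yields $\frac12\ge\frac32e^{-Ck\eps}$, which is~\eqref{eq:burn}.

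Finally, define $\Lambda(\beta)=\int_a^\beta\ell$ and $\zeta=(\omega,\eta)=Q^{-1}(0,M\dot y/\ell)$. By block inversion and~\eqref{eq:L},
\begin{equation}\label{eq:zeta}
S\eta=M\dot y/\ell,\qquad\tfrac12\eta\tr M\dot y=\ell,\qquad\|\zeta\|=1 .
\end{equation}

\subsection{The lower bound}

Consider an $\eps$-accurate sweep. By~\eqref{eq:burn}, $k_0\ge c/\eps$. For $k\ge k_0$ we therefore have $\sigma_k\le C\theta_k\le C\sqrt\eps$, and Lemma~\ref{lem:dyn} applies. We measure progress by
\[
\Phi_k=\Lambda(\beta_k)+\tfrac12\eta(\beta_k)\tr M(\beta_k)\big(\bar y_k-y(\beta_k)\big).
\]
By~\eqref{eq:energy}, $|\Phi_T-\Phi_{k_0}|\ge L-C\sqrt\eps$.

Take a block $k_1\le k\le k_2$ with $k_0\le k_1$ and $k_2\le\min\{2k_1,T\}$, and write $\theta=\theta_{k_1}$. On the block, $|\delta_k|$ and $|\beta_k-\beta_{k_1}|$ are $O(\sqrt\theta)$, the latter by~\eqref{eq:double}. We may thus freeze all coefficients at $\beta_{k_1}$, at the price of errors $O(\theta)$. The terms linear in $\beta_{k_2}-\beta_{k_1}$ cancel by~\eqref{eq:zeta}, leaving
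\[
\Phi_{k_2}-\Phi_{k_1}=\tfrac12\eta\tr M(\bar y_{k_2}-\bar y_{k_1})+O(\theta).
\]
Equations~\eqref{eq:masses} and~\eqref{eq:peaks} combine into
\[
\eta\tr M(\bar y_{k+1}-\bar y_k)+\frac1k\,\omega\tr D^{-1}(\bar w_{k+1}-\bar w_k)=-\frac1k\big(\zeta\tr Q\delta_k+O(\theta)\big).
\]
By Cauchy--Schwarz and~\eqref{eq:energy}, $\frac12|\zeta\tr Q\delta_k|\le\|\delta_k\|\le\sqrt\eps+O(\theta)$. Now sum over $k_1\le k<k_2$. The masses are bounded, so summation by parts shows that their terms contribute $O(1/k_1)$. Hence
\[
|\Phi_{k_2}-\Phi_{k_1}|\le\sqrt\eps\,\log(k_2/k_1)+C\theta_{k_1}.
\]
Cut $[k_0,T]$ at the times $2^jk_0$. The values $\theta_{k_1}$ sum to at most $\eps(1+\log_2(T/k_0))+Ck_0^{-1/2}$, and therefore
\[
L-C\sqrt\eps\le(\sqrt\eps+C\eps)\log(T/k_0).
\]
Thus $\log(T/k_0)\ge L/\sqrt\eps-C$. Since $k_0\ge c/\eps$, the lower bound follows.

\subsection{The upper bound}

Let $\alpha\in(0,\frac12]$ be a small constant, to be fixed below, and let $\eps\le\alpha^2/4$. Until $\alpha$ is fixed, no constant depends on it. Put $K=\lceil1/(\alpha^2\eps)\rceil$ and $\varsigma=\sgn(b-a)$. Let $v_k=0$ for $k\le K$, and
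\[
v_k=(\sqrt\eps-\eps/\alpha)\big(1-(K/k)^\alpha\big)\qquad(k\ge K).
\]
The schedule is defined by
\begin{equation}\label{eq:schedule}
\beta_0=a,\qquad\Lambda(\beta_{k+1})=\Lambda(\beta_k)+\varsigma v_k/k ,
\end{equation}
with the last step shortened so as to end at $b$. For $k\ge K$, the slack $u_k=\sqrt\eps-v_k$ satisfies
\begin{equation}\label{eq:slack}
u_k\ge\eps/\alpha+\tfrac12\sqrt\eps\,(K/k)^\alpha,\qquad\theta_k\le2\alpha u_k .
\end{equation}

We prove by induction that $\cE_k\le\eps$ for $k\ge K$. Assume this at the times $K\le t<k$. If $k>K$, monotonicity and Lemma~\ref{lem:excess}(c) give $\cE_k\le C\eps$. Let $t_0=\lceil\eps^{-1/2}\rceil$. By~\eqref{eq:sigma}, Lemma~\ref{lem:dyn} applies at all times $t_0\le t\le k$, with $\xi_t$ and $|\delta_t|^2$ of order at most $\theta_t$. Iterating~\eqref{eq:R} from time $\lfloor t/2\rfloor$ shows that
\begin{equation}\label{eq:Rsmall}
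R_t\le C\theta_t\qquad(2t_0\le t\le k).
\end{equation}

Let $\varphi_t=\bar y_t-y(\beta_t)+\varsigma v_t\eta(\beta_t)$ be the deviation of the peaks from their predicted lag. For every vector $\delta$,
\[
(Q\delta)^y=S\delta^y+Q_{yw}Q_{ww}^{-1}(Q\delta)^w .
\]
So~\eqref{eq:peaks}, \eqref{eq:zeta} and~\eqref{eq:Rsmall} give, with coefficients at $\beta_t$,
\[
\bar y_{t+1}-\bar y_t=-\frac{M^{-1}S\varphi_t}t+\frac{\varsigma v_t\dot y}{t\ell}+O\Big(\frac{\theta_t}t\Big).
\]
By~\eqref{eq:schedule}, the middle term equals $y(\beta_{t+1})-y(\beta_t)+O(\eps/t^2)$. Therefore
\[
\varphi_{t+1}=\Big(\mathrm{Id}-\frac{M^{-1}S}t\Big)\varphi_t+O\Big(\frac{\theta_t}t+v_{t+1}-v_t\Big).
\]
Let $P_t=(\varphi_t\tr M(\beta_t)\varphi_t)^{1/2}$. The matrix $M^{-1}S$ is self-adjoint for the inner product given by $M$, and its eigenvalues lie in $[1,C]$ because $S\succeq M$. Passing from $M(\beta_t)$ to $M(\beta_{t+1})$ changes the norm of $\varphi_{t+1}$ by $O(\sqrt{\theta_t\eps}/t)=O(\theta_t/t)$. Consequently,
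\[
tP_{t+1}\le(t-1)P_t+C\theta_t+Ct(v_{t+1}-v_t).
\]
The quantity $t(v_{t+1}-v_t)$ vanishes for $t<K$, and is at most $\alpha\sqrt\eps\,(K/t)^\alpha$ otherwise. Sum over $2t_0\le t<k$. The initial term is $O(t_0)=O(\sqrt k)$, so by~\eqref{eq:slack}
\[
P_k\le C\theta_k+C\alpha\sqrt\eps\,(K/k)^\alpha\le C\alpha u_k .
\]
If the last step was shortened, this adds only $O(1/k)=O(\theta_k)$ to $\varphi_k$, and the bound is unchanged.

The vector $\delta_k+\varsigma v_k\zeta$ has position block $\varphi_k$, and its image under $Q$ has mass block $(Q\delta_k)^w$. Its length is therefore $O(P_k+R_k)$. By~\eqref{eq:energy} and $\|\zeta\|=1$,
\[
\sqrt{\cE_k}\le v_k+C\alpha u_k .
\]
Fix $\alpha$ so that $C\alpha\le1$. Then $\cE_k\le\eps$, which completes the induction.

It remains to bound the length. We have
\[
\sum_{K\le t<k}\frac{v_t}t\ge(\sqrt\eps-\eps/\alpha)\big(\log(k/K)-1-1/\alpha\big).
\]
So the schedule reaches $b$ at a time $T$ with $\log(T/K)\le L/\sqrt\eps+C$. Since $K=O(1/\eps)$, Theorem~\ref{thm:exact} follows.\hfill$\blacksquare$

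\section{Proof of Theorem~\ref{thm:stages}}\label{app:stages}

\begin{IEEEproof}
Put $\kappa=2/(N\sqrt\eps)\ge2$ and $B=\eps^{-1}\log\frac1\eps$. Let $T_j$ be the time at which stage $j$ ends. By~\eqref{eq:burn} and~\eqref{eq:cold}, $c/\eps\le T_0\le CB$. For $k\ge T_0$ we have $\theta_k\le C\sqrt\eps$, and $\cE_k\le CN^{-2}$ as in the proof of Corollary~\ref{cor:steps}. So $\sigma_k\le C/N$ by~\eqref{eq:sigma}, and Lemma~\ref{lem:dyn} applies when $N$ is large.

The iterate $q_k$ does not depend on $\beta_k$. At a switching time we may therefore apply the lemma with either of the two adjacent values of $\beta$, and the peaks are the same for both. In particular, by~\eqref{eq:energy},
\begin{equation}\label{eq:ends}
|\bar y_{T_j}-y(\beta^{(j)})|\le C\sqrt\eps .
\end{equation}

For the upper bound, round $p_{\beta^{(j)}}$ to the grid. The result has excess at most $\eps/2$, and its atoms are within $C/N$ of the peaks at time $T_{j-1}$. By~\eqref{eq:tail} and~\eqref{eq:classical},
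\[
T_j-T_{j-1}\le C(\kappa^2T_{j-1}+B).
\]
Hence $T\le CB(C\kappa^2)^N$. Since $\kappa\ge2$ and $B\le(\kappa N)^4$, this is at most $\kappa^{CN}$.

For the lower bound, Corollary~\ref{cor:steps} suffices when $\kappa$ is below any fixed constant, so assume that $\kappa$ is large. Fix $j\ge1$, take $\beta=\beta^{(j)}$ throughout $T_{j-1}\le k\le T_j$, and put
\[
\Delta_k=|\bar y_k-y(\beta^{(j)})|+\sqrt\eps .
\]
By~\eqref{eq:ends} and $\dot y\ne0$, we have $\Delta_{T_{j-1}}\ge c/N$ and $\Delta_{T_j}\le C\sqrt\eps$. Also $|\delta_k|\le C(R_k+\Delta_k)$, so $\xi_k\le C(\Delta_k+N^{-1/2}R_k)$. For large $N$, equations~\eqref{eq:R} and~\eqref{eq:peaks} thus give constants $\gamma'<1$ and $C_1$ with
\[
R_{k+1}\le\gamma'R_k+C_1\Delta_k,\qquad\Delta_{k+1}\ge\Delta_k-\frac{C_1}k(R_k+\Delta_k).
\]
Let $\Psi_k=\Delta_k-C_1R_k/((1-\gamma')k)$. The two inequalities imply $\Psi_{k+1}\ge\Psi_k-C\Delta_k/k$. Since $R_k/k\le C\eps$, we have $\Delta_k/2\le\Psi_k\le\Delta_k$, and hence $\Psi_{k+1}\ge(1-C/k)\Psi_k$. It follows that
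\[
(T_j/T_{j-1})^C\ge\Psi_{T_{j-1}}/\Psi_{T_j}\ge c\kappa\ge\sqrt\kappa .
\]
Multiplying over $j=1,\dots,N$ completes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\begin{IEEEproof}
In this proof $y_1,y_2$ denote the coordinates of $y$. Let $A_1=1$ and $A_2=2$. If $q$ is invariant under both coordinate reflections, then $Z_{\beta,q}$ is constant on $\mathcal X$, and
\[
g_{\beta,q}(y)\propto\prod_{i=1,2}e^{-\beta y_i^2}\cosh(2\beta A_iy_i).
\]
As in the binary example, $I$ is regular, and $p_\beta$ is uniform on $(\pm m_1,\pm m_2)$, where $m_i=A_i\tanh(2\beta A_im_i)>0$. The iterates retain the symmetry, so
\[
q_k(y)\propto e^{U_1(y_1)+U_2(y_2)},\qquad U_i(z)=\sum_{t<k}\big(\log\cosh(2\beta_tA_iz)-\beta_tz^2\big).
\]
Let $B_k=\sum_{t<k}\beta_t$, and let $\mu_k=B_k^{-1}\sum_{t<k}\beta_t\delta_{\beta_t}$ be the weighted history of the schedule. Suppose that $\cE_\beta(q_k)\le\eps$ for some $\beta\in I$. For small $\eps$ this forces $k\ge1$. We show that $\mu_k$ is concentrated near $\beta$.

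By~\eqref{eq:equiv}, with $q_k$-probability at least $\frac34$ the value $|y_i|$ lies within $C_0\sqrt\eps$ of $m_i$. Hence $U_i'$ has a zero $m_i'$ within $5C_0\sqrt\eps$ of $m_i$. Otherwise we could translate this window in the direction in which $U_i$ increases, by a multiple of $\eps$ between $3C_0\sqrt\eps$ and $4C_0\sqrt\eps$, and obtain a disjoint window with at least the same mass.

The equation $U_i'(m_i')=0$ reads $\int\tanh(2zA_im_i')\,\mu_k(dz)=m_i'/A_i$. The derivative of $\tanh(2zA_im)$ in $m$ is at most $1/m$, uniformly in $z>0$. With $\lambda_i=2A_im_i$ we obtain
\begin{equation}\label{eq:moments}
\int(\tanh\lambda_iz-\tanh\lambda_i\beta)\,\mu_k(dz)=O(\sqrt\eps),\qquad i=1,2 .
\end{equation}
The ratio $m_i/A_i$ increases with $A_i$, so $\lambda_2\ge4\lambda_1>0$. The function
\[
\chi(z)=\frac{\lambda_2\cosh^2\lambda_1z}{\lambda_1\cosh^2\lambda_2z}
\]
therefore has a strictly negative derivative for $z>0$. Define
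\[
h(z)=\chi(\beta)(\tanh\lambda_1z-\tanh\lambda_1\beta)-(\tanh\lambda_2z-\tanh\lambda_2\beta).
\]
Then $h(\beta)=0$ and $h'(z)=\lambda_1(\chi(\beta)-\chi(z))/\cosh^2\lambda_1z$. So $h(z)\ge c\min\{(z-\beta)^2,1\}$ for all $z>0$, uniformly in $\beta\in I$. By~\eqref{eq:moments}, $\int h\,d\mu_k\le C\sqrt\eps$. Markov's inequality shows that $\mu_k$ gives mass at least $\frac23$ to the window $|z-\beta|\le C\eps^{1/4}$.

Choose $J\ge c\eps^{-1/4}$ points of $I$ with disjoint windows. The corresponding times are distinct, and we order them as $k_1<\dots<k_J\le T$. The unnormalized weight of the $j$-th window is at least $\frac23B_{k_j}$ at time $k_j$. It cannot decrease, and at time $k_{j+1}$ it is at most $\frac13B_{k_{j+1}}$. Thus $B_{k_{j+1}}\ge2B_{k_j}$.

For small $\eps$ all windows lie in $[\frac12,3]$. Hence $B_{k_1}\ge\frac12$ and $3T\ge\frac23B_{k_J}\ge\frac13\,2^{J-1}$, which proves the theorem.
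\end{IEEEproof}

\end{document}
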